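# A Short Proof of the Reduction Theorem for Bounding Classifier Discrepancy from Population Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Sabato and Yom-Tov (2020) lower-bound the *discrepancy* of a binary classifier, a weighted average of its unfairness and its error, using the rates of positive labels and of positive predictions in each of $n$ sub-populations. The bound is the value of a non-convex minimization problem. Their main theorem reduces this problem to a search over $O(n^2)$ points and at most $n$ line segments in the plane. We give a short, self-contained proof of the full theorem. We take an optimal solution of largest Euclidean norm and show that, unless it has the form asserted by the theorem, it can slide in both directions along a line on which the objective is concave. This contradicts its choice. One argument covers both labels and all boundary cases.

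## 1. Introduction

Suppose that a regulator must audit a screening tool that it is not allowed to run. In each region, it knows how many residents the tool flagged and how many have the condition, but not how much these two groups overlap. How fair and how accurate could the tool be?

Sabato & Yom-Tov (2020) answer this question for binary classifiers. They measure unfairness against a *baseline*, a pair of error rates common to all regions. They then minimize a weighted average of unfairness and error, jointly over the baseline and the unknown error rates of the regions. The objective is not convex, it can be discontinuous, and its dimension grows with the number of regions. Their Theorem 4.1 makes the problem tractable: only four candidate solutions per region are needed, and the baseline can be restricted to a finite grid together with at most one segment per region.

The original proof, as outlined in their Section 4, restricts the variables in stages. It first confines the regional rates to a small set that depends on the baseline. It then confines each baseline coordinate to a small set that depends on the other coordinate.

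In this work, we examine a single, suitably chosen minimizer of the original objective. Call a regional rate *tied* if it equals the corresponding baseline rate. The objective is locally concave along any line that preserves the ties and moves at most one member of each untied pair. An extreme minimizer lies on no such line, and both parts of the theorem follow from this observation. We never analyze the reduced objective, substitute candidate values into the unfairness measure, or combine separate statements about the two baseline coordinates.

**Paper structure.** Section 2 fixes the notation. Section 3 defines the objective and proves the one lemma that we need. Section 4 states and proves the theorem, and Section 5 discusses the scope of the argument.

### Related work

The fairness criterion is equalized odds (Hardt et al., 2016). The unfairness measure, the optimization problem and the theorem are due to Sabato & Yom-Tov (2020). So is the observation that the function $\eta$ below is piecewise concave in its first argument, which they use in their Section 3 to calculate unfairness from known error rates. Their work also has a journal version (Sabato & Yom-Tov, JAIR), and Sabato et al. (2025) use the binary method to obtain lower bounds for multiclass classifiers. We know of no other approach to the theorem. We did not have the text of the original Appendix B or of the proofs in later versions, so our comparison is with the outline described above.

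Our tools are classical. Perturbing an extreme minimizer in two opposite directions is the idea behind the minimum principle for concave functions (Bauer, 1958). Moving tied variables as a block is familiar from the fused lasso (Friedman et al., 2007). The segments that describe the unknown regional rates are known in ecological inference as tomography lines (King, 1997). No result from these works is needed below.

## 2. Setting and Notations

Let $\mathcal Y=\{0,1\}$ be the set of labels and let $\mathcal G$ be a finite set of regions. For each $g\in\mathcal G$, we are given its weight $w_g\ge0$, the distribution $(\pi_g^0,\pi_g^1)$ of its true labels, and the distribution $(\hat p_g^0,\hat p_g^1)$ of its predicted labels. The unknowns are the false positive rate $\alpha_g^0$ and the false negative rate $\alpha_g^1$. The pair $\bar\alpha_g:=(\alpha_g^0,\alpha_g^1)\in[0,1]^2$ must satisfy

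$$\hat p_g^1=\pi_g^0\alpha_g^0+\pi_g^1(1-\alpha_g^1).\tag{1}$$

Let $\mathcal G^+:=\{g\mid 0<\pi_g^1<1\}$. For $g\in\mathcal G^+$, Eq. (1) reads $\alpha_g^1=r_g+q_g\alpha_g^0$, where $r_g:=1-\hat p_g^1/\pi_g^1$ and $q_g:=\pi_g^0/\pi_g^1>0$. Thus $\bar\alpha_g$ ranges over the segment

$$L_g:=\{(v,r_g+q_gv)\mid v\in\mathrm{dom}_g\},\qquad \mathrm{dom}_g:=\big[\max\{0,-r_g/q_g\},\ \min\{1,(1-r_g)/q_g\}\big].$$

This segment is non-empty, since it contains $(\hat p_g^1,1-\hat p_g^1)$.

If $g\notin\mathcal G^+$, then $\pi_g^y=1$ for some $y$, and Eq. (1) forces $\alpha_g^y=1-\hat p_g^y$. The other rate will have zero weight in the objective, so we set it to $0$. In this case $L_g$ is the resulting single point. A segment that consists of one point has this point as its end point.

Define

$$\begin{aligned}
V_0&:=\{0,1\}\cup\{-r_g/q_g,\ (1-r_g)/q_g\}_{g\in\mathcal G^+}\cup\{\hat p_g^1\}_{g:\pi_g^0=1},\\
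V_1&:=\{0,1\}\cup\{r_g,\ r_g+q_g\}_{g\in\mathcal G^+}\cup\{1-\hat p_g^1\}_{g:\pi_g^1=1}.
\end{aligned}$$

For $g\in\mathcal G^+$, an end point of $L_g$ lies on a side of the unit square, so it is one of $(0,r_g)$, $(1,r_g+q_g)$, $(-r_g/q_g,0)$ and $((1-r_g)/q_g,1)$. For $g\notin\mathcal G^+$, it is $(\hat p_g^1,0)$ if $\pi_g^0=1$, and $(0,1-\hat p_g^1)$ if $\pi_g^1=1$. Hence,

$$\text{every end point of every }L_g\text{ lies in }V_0\times V_1.\tag{2}$$

## 3. Quantifying the Discrepancy

Fix a trade-off parameter $\beta\in[0,1]$. For a baseline rate $a\in[0,1]$ and a regional rate $b\in[0,1]$, the unfairness $\eta$ and the combined cost $\tau$ are

$$\eta(a,b):=\begin{cases}1-b/a& b<a,\\ 1-(1-b)/(1-a)& b>a,\\ 0& b=a,\end{cases}\qquad\quad \tau(a,b):=\beta\,\eta(a,b)+(1-\beta)\,b.$$

A *solution* consists of a baseline $\bar\alpha=(\alpha^0,\alpha^1)$ and a pair of rates for each region. It is a point $x=(\bar\alpha,\{\bar\alpha_g\}_{g\in\mathcal G})$ of the compact set $X:=[0,1]^2\times\prod_{g}L_g$. The smallest discrepancy consistent with the inputs is

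$$V^*:=\min_{x\in X}\mathrm{Obj}(x),\qquad \mathrm{Obj}(x):=\sum_{g\in\mathcal G}\sum_{y\in\mathcal Y}w_g\pi_g^y\,\tau(\alpha^y,\alpha_g^y).\tag{3}$$

This is the problem in Eqs. (7) and (8) of Sabato & Yom-Tov (2020). We use only the following properties of $\tau$. The first guarantees that the minimum is attained.

**Lemma 3.1.** *The function $\tau$ is lower semicontinuous on $[0,1]^2$. Moreover, let $a(t),b(t)\in[0,1]$ be affine functions of $t$ near $0$. Then $\tau(a(t),b(t))$ is concave near $t=0$ if $a\equiv b$, or if $a(0)\ne b(0)$ and at least one of $a,b$ is constant.*

*Proof.* Since $\beta\geq 0$ and $(1-\beta)b$ is linear, it suffices to consider $\eta$. It is non-negative, zero on the diagonal and continuous off the diagonal, hence lower semicontinuous. If $a\equiv b$, then $\eta(a(t),b(t))\equiv0$. If $a(0)\neq b(0)$, then one formula applies for all small $|t|$: either $1-b/a$ with $a>0$, or $1-(1-b)/(1-a)$ with $a<1$. Each formula is affine in $b$ and concave in $a$. ∎

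## 4. Reducing the Minimization to One-dimensional Problems

We now state the theorem. Since $\mathrm{Obj}_2$ is defined on the unit square, points of $V_0\times V_1$ outside the square are disregarded (see also the remark after the proof).

**Theorem 4.1** (Sabato & Yom-Tov, 2020). *For $\bar\alpha\in[0,1]^2$ and $g\in\mathcal G^+$, let*

$$S_g(\bar\alpha):=\Big\{\max\{0,-r_g/q_g\},\ \ \min\{1,(1-r_g)/q_g\},\ \ \alpha^0,\ \ (\alpha^1-r_g)/q_g\Big\}\cap\mathrm{dom}_g .$$

*With $\alpha_g^1=r_g+q_g\alpha_g^0$, let*

$$\mathrm{Obj}_2(\bar\alpha):=\sum_{g\in\mathcal G^+}w_g\min_{\alpha_g^0\in S_g(\bar\alpha)}\sum_{y}\pi_g^y\,\tau(\alpha^y,\alpha_g^y)\ +\sum_{\substack{g\in\mathcal G\setminus\mathcal G^+\\ y:\,\pi_g^y=1}}w_g\,\tau(\alpha^y,1-\hat p_g^y),$$

*and let $\mathsf{Sols}:=(V_0\times V_1)\cup\bigcup_{g\in\mathcal G^+}L_g$. Then*

$$V^*=\min_{\bar\alpha\in\mathsf{Sols}}\mathrm{Obj}_2(\bar\alpha).$$

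*Proof.* The value $\mathrm{Obj}_2(\bar\alpha)$ is the minimum of $\mathrm{Obj}$ over the solutions that have baseline $\bar\alpha$ and satisfy $\alpha_g^0\in S_g(\bar\alpha)$ for all $g\in\mathcal G^+$. In particular, $\mathrm{Obj}_2\ge V^*$. It therefore suffices to find a minimizer of $\mathrm{Obj}$ such that

- **(A)** $\alpha_g^0\in S_g(\bar\alpha)$ for all $g\in\mathcal G^+$, and
- **(B)** $\bar\alpha\in\mathsf{Sols}$.

By lower semicontinuity, the minimizers of $\mathrm{Obj}$ form a non-empty compact set. Let $x$ be a minimizer of largest Euclidean norm.

Call a pair $(\alpha^y,\alpha_g^y)$ *tied* if its two entries are equal at $x$. A *slide* is a motion $x+td$, with $d\ne0$, that stays in $X$ for all small $t$ of either sign, keeps every tied pair equal, and moves at most one entry of every other pair.

**There is no slide.** Along a slide, every term of Eq. (3) is concave near $t=0$ by Lemma 3.1. So for small $t>0$, we have $\mathrm{Obj}(x+td)+\mathrm{Obj}(x-td)\le 2V^*$, and both $x+td$ and $x-td$ are minimizers. One of them has a larger norm than $x$, a contradiction.

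**If (A) fails, there is a slide.** Suppose that $\alpha_g^0\notin S_g(\bar\alpha)$ for some $g\in\mathcal G^+$. By the definition of $S_g$, the point $\bar\alpha_g$ is not an end point of $L_g$, and $\alpha_g^0\ne\alpha^0$ and $\alpha_g^1\ne\alpha^1$. So moving only $\bar\alpha_g$, along $L_g$, is a slide.

**If (B) fails, there is a slide.** Suppose that $\bar\alpha\notin\mathsf{Sols}$. Then $\alpha^y\notin V_y$ for some $y$, and in particular $0<\alpha^y<1$. Let $T:=\{g\in\mathcal G\mid\alpha_g^y=\alpha^y\}$. For $g\in T$, Eq. (2) shows that $\bar\alpha_g$ is not an end point of $L_g$. Hence $g\in\mathcal G^+$, and $L_g$ has positive slope. Moreover $\alpha_g^{1-y}\ne\alpha^{1-y}$, since otherwise $\bar\alpha=\bar\alpha_g\in L_g\subseteq\mathsf{Sols}$.

Now add $t$ to $\alpha^y$, and for each $g\in T$ move $\bar\alpha_g$ along $L_g$ so that $\alpha_g^y$ also increases by $t$. Keep everything else fixed. This motion stays in $X$ for small $|t|$, and it affects the pairs as follows.

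| Pair | $g\in T$ | $g\notin T$ |
|---|---|---|
| $(\alpha^y,\alpha_g^y)$ | tied, and stays equal | not tied; only $\alpha^y$ moves |
| $(\alpha^{1-y},\alpha_g^{1-y})$ | not tied; only $\alpha_g^{1-y}$ moves | neither entry moves |

It is therefore a slide. Thus $x$ satisfies (A) and (B). ∎

**Remark.** The theorem also holds if the points of $V_0\times V_1$ outside the square are kept, and $\eta$ is evaluated there by the same formulas. For $b\in[0,1]$, we have $\eta(a,b)\ge1-b=\eta(1,b)$ when $a>1$, and $\eta(a,b)\ge b=\eta(0,b)$ when $a<0$. So clipping the baseline to the square does not increase $\mathrm{Obj}$, and these points also satisfy $\mathrm{Obj}_2\ge V^*$.

## 5. Discussion

The proof explains the candidates in Theorem 4.1 as the obstructions to sliding. A region is stopped by an end of its segment or by a tie, which gives the four candidates in $S_g$. A baseline coordinate carries its tied regions with it, so it can be stopped in two ways. It, or one of these regions, may reach an end of its range; if both coordinates are stopped in this way, the baseline is in $V_0\times V_1$. Alternatively, one of these regions may also be tied to the other coordinate, which places the baseline on $L_g$.

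The cost $\tau$ enters the proof only through Lemma 3.1. The theorem therefore holds for any cost with these properties, such as the one obtained by replacing $\eta(a,b)$ with $|a-b|$.

Part (B) also extends to inexact statistics. If each $\hat p_g^1$ is only known to lie in a closed subinterval of $[0,1]$, then Eq. (1) confines $\bar\alpha_g$ to a convex polygon $P_g\subseteq[0,1]^2$, possibly degenerate. Replace $L_g$ by $P_g$, and let $V_y$ consist of $0$, $1$ and coordinate $y$ of every vertex. Then the baseline of the minimizer $x$ lies in $V_0\times V_1$ or on an edge of some $P_g$.

Indeed, otherwise choose $y$ and $T$ as in the proof, and add $t$ to $\alpha^y$. For $g\in T$, the point $\bar\alpha_g$ is not a vertex. If it is interior to $P_g$, add $t$ to $\alpha_g^y$ alone. If it lies inside an edge, then $\bar\alpha_g\ne\bar\alpha$, and coordinate $y$ is not constant on that edge because $\alpha^y\notin V_y$. So $\bar\alpha_g$ can move along the edge as before, and the resulting motion is again a slide.

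## References

Bauer, H. Minimalstellen von Funktionen und Extremalpunkte. *Archiv der Mathematik*, 9:389–393, 1958.

Friedman, J., Hastie, T., Höfling, H., and Tibshirani, R. Pathwise coordinate optimization. *The Annals of Applied Statistics*, 1(2):302–332, 2007.

Hardt, M., Price, E., and Srebro, N. Equality of opportunity in supervised learning. In *Advances in Neural Information Processing Systems*, pp. 3315–3323, 2016.

King, G. *A Solution to the Ecological Inference Problem*. Princeton University Press, 1997.

Sabato, S. and Yom-Tov, E. Bounding the fairness and accuracy of classifiers from population statistics. In *Proceedings of the 37th International Conference on Machine Learning*, PMLR 119, 2020.

Sabato, S. and Yom-Tov, E. Bounding the fairness of a classifier using population-level statistics. *Journal of Artificial Intelligence Research* (JAIR). URL `https://jair.org/index.php/jair/article/view/21172`.

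Sabato, S., Treister, E., and Yom-Tov, E. Disparate conditional prediction in multiclass classifiers. In *International Conference on Machine Learning*, 2025. arXiv:2206.03234.
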